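# Covariances Determine the Sample Complexity of Pareto Front Identification under Unknown Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer, Chiang, Ortner and Drugan (2016) bound the number of samples needed to identify the Pareto front of $K$ operating points with $D$ objectives in terms of gaps between the means. We replace their gap parameter by the value $T$ of a convex program built from the means and the covariance matrices. Up to a constant, $T$ is never larger, and at precision $\epsilon_0$ it can be smaller by a factor $K$ or $1/\epsilon_0$. Our algorithm knows only that the noise is subgaussian, is bounded, or has a bounded $p$-th moment. It errs with probability at most $\delta$, and its expected number of samples is
$$O\big(T\,[\log(1/\delta)+K\log(KD)+D\log K+\log\log (16T)]\big).$$
We prove a lower bound $\Omega(T\log(1/\delta))$ for every instance that lies in the noise model with a constant margin, whatever the shape of its distributions. All constants are absolute. The terms $TK$ and $TD$ are also necessary in the worst case, up to logarithmic factors.

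## 1 INTRODUCTION

In Pareto front identification, a learner samples noisy vectors of objective values from finitely many operating points. It has to return all points whose means are not dominated. Auer et al. (2016) studied this problem for subgaussian objectives with arbitrary unknown correlation. Their main result (Theorem 4) is an elimination algorithm that, with probability $1-\delta$, succeeds after
$$O\Big(\sum_i (\Delta_i^{\epsilon_0})^{-2}\log\frac{KD}{\delta\Delta_i^{\epsilon_0}}\Big)$$
samples. The gaps $\Delta_i^{\epsilon_0}$ depend only on the means and the precision $\epsilon_0$. Their lower bound (Theorem 17) leaves room in two respects. It uses larger gaps, as their Remark 18 points out, and it holds only for specially chosen distributions with the given means.

Kone et al. (2023) reduced the factor $\log(1/\Delta_i^{\epsilon_0})$ to an iterated logarithm. Theirs is the best bound we know of for this noise model, and it still depends only on the means. Crepon et al. (2024) and Kone et al. (2025) obtained algorithms for exact identification that are optimal as $\delta\to0$. These need a known covariance matrix, or a known subgaussian proxy for it, and their optimality concerns Gaussian distributions.

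For a single objective, adaptation to the unknown distributions is well studied. Lu et al. (2021) give bounds in terms of gaps and variances, and Agrawal et al. (2020) give asymptotically optimal algorithms for nonparametric classes. With several objectives, variances do not suffice. Competing objectives may be negatively correlated, so that a weighted average of them is much less noisy than each one. Moreover, a point can be discarded on the joint evidence of many other points, and this evidence can be shared between decisions.

This paper determines the coefficient of $\log(1/\delta)$ for individual instances, up to an absolute constant, and attains it with a non-asymptotic bound. Section 2 defines the parameter $T$, and Section 3 compares it with the two gap parameters of Auer et al., each of which can be off by a factor $K$. Section 4 contains the algorithm and the main theorem, which is proved in Section 5. The lower bounds follow in Section 6. We do not claim that the algorithm is computationally efficient for large $D$, so Section 7 adds a polynomial time variant that adapts to the variances only.

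## 2 PRELIMINARIES

There are $K\ge2$ operating points. Point $i$ has a distribution $\mathcal D_i$ on $\mathbb R^D$ with mean $y_i=(y_i^1,\dots,y_i^D)$ and covariance matrix $\Sigma_i$. The tuple of distributions is an *instance*. Inequalities between vectors, strict or not, are meant in every coordinate, and a scalar stands for the constant vector. We write $e_d$ for the unit vectors and $S$ for their convex hull.

The Pareto front $P^*$ consists of the points $i$ for which no $j$ has $y_j\ge y_i$ and $y_j\ne y_i$. The distance of $i$ from the front is
$$\Delta_i^*=\max_j\min_d\,(y_j^d-y_i^d)\ge0 .$$
We fix a maximizer $i^*\in P^*$, with $i^*=i$ for $i\in P^*$. We also fix a precision $\epsilon_0\in(0,1]$.

The learner knows that all distributions belong to one of the following *models*. Each model comes with a sequence $b_m$. Throughout, $m$ ranges over the powers of two $1,2,4,\dots$

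| Model | Condition on $X\sim\mathcal D_i$, for every $d$ | $b_m$ |
|---|---|---|
| (G) | $X^d-y_i^d$ is 1-subgaussian | $\sqrt{2\log(2m)}$ |
| (B) | $X^d\in[0,1]$ | $1$ |
| (M) | $\mathbb E\lvert X^d-y_i^d\rvert^p\le1$, for a given $p\ge2$ | $m^{1/p}$ |

Auer et al. use (G) for their upper bound and (B) for their lower bound. In all three models $1\le b_m\le b_{2m}\le\sqrt2\,b_m$ and $b_1\le2$.

**Lemma 1.** *For $\theta\in\pm S$, the variable $Z=\langle\theta,X-y_i\rangle$ satisfies $\mathbb EZ^2\le1$ and $\mathbb E(|Z|-b_m)_+^q\le b_m^q/m$ for $q=1,2$.*

*Proof.* By convexity it suffices to take $\theta=e_d$. The variance bound is standard. In (B) we have $|Z|\le1$. In (M) use $(|Z|-b_m)_+^q\le|Z|^pb_m^{q-p}$. In (G) we have $\mathbb P(|Z|>b_m+u)\le e^{-u-u^2/2}/m$. Now integrate, using $\int_0^\infty e^{-u}du=1$ and $\int_0^\infty2ue^{-u-u^2/2}du\le\frac2e\sqrt{\pi/2}<1$. □

We measure the accuracy that $m$ samples of point $i$ provide in direction $\theta$ by
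$$h_i(\theta,m)=\sqrt{\frac{\theta^\top\Sigma_i\theta}{m}}+\frac{b_m}{m}.$$
For $\theta\in\pm S$ we have $h_i(\theta,2m)\le h_i(\theta,m)/\sqrt2$ and $h_i(\theta,m)\le3/\sqrt m$.

**Definition 2.** *A* claim *about point $i$ consists of a threshold $x\in\mathbb R^D$ and a set of directions. It asserts that $\langle\theta,y_i-x\rangle\ge0$ for all its directions $\theta$. We use the following claims.*

- *The* vector claim *$[\ge x]$ has directions $S$ and asserts $y_i\ge x$.*
- *The* vector claim *$[\le x]$ has directions $-S$ and asserts $y_i\le x$.*
- *The* scalar claim *$[\le_d x]$ has the single direction $-e_d$ and asserts $y_i^d\le x^d$.*

*The* rate *of a claim $c$ is $\rho_i(c)=1/m$, where $m$ is smallest such that some direction of $c$ satisfies*
$$\langle\theta,x-y_i\rangle>h_i(\theta,m).\tag{1}$$
*If the claim is true, there is no such $m$ and $\rho_i(c)=0$.*

The rate plays the role of the information that one sample carries against the claim. A *score* $u$ assigns a number $u_i(c)\ge0$ to each point and claim. For $j\ne i$ let
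$$\begin{aligned}
G_j(u)&=\inf_{x}\Big\{u_j[\ge x]+\sum_{k\ne j}\min_d u_k[\le_d x]\Big\},\\
G_{ji}(u)&=\inf_{x}\big\{u_j[\le x]+u_i[\ge x+\epsilon_0]\big\},\\
F_{ji}(u)&=G_j(u)+G_{ji}(u).
\end{aligned}$$
Here $G_j$ is the evidence that $j$ is not Pareto optimal, and $G_{ji}$ is the evidence that $i$ does not dominate $j$ by $\epsilon_0$. All three functions are nondecreasing, positively homogeneous and superadditive in $u$. For $w\in[0,\infty)^K$ we write $|w|=\sum_iw_i$, and $wu$ denotes the score $w_iu_i(c)$.

**Definition 3.** *The* complexity *of an instance is*
$$T=\inf\{|w| : F_{ji}(w\rho)\ge1\text{ for all }j\ne i\}.$$
*For $L\ge1$, let $\rho^L$ be obtained from $\rho$ by setting all rates of scalar claims that are below $1/L$ to zero. Define $T_L$ in the same way from $\rho^L$.*

This is a convex program, and it involves the distributions only through their means and covariances. Its form follows the characteristic time of Garivier and Kaufmann (2016), which Crepon et al. (2024) studied for Gaussian Pareto fronts. The refinement $T_L$ will reduce the additive term of our bound when small scalar rates are not needed.

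**Lemma 4.** *We have $T\ge\frac12$, and $T_L\le2T$ for $L\ge2T$.*

*Proof.* Rates are at most 1, so $F_{ji}(w\rho)\le2|w|$. Further, $F_{ji}(w\rho^L)\ge F_{ji}(w\rho)-|w|/L$. Rescaling a nearly optimal $w$ gives $T_L\le T/(1-T/L)$. □

## 3 SETTING AND COMPARISON OF THE PARAMETERS

In each step the learner chooses a point $i$ and observes an independent draw from $\mathcal D_i$. After $\tau$ samples it stops and outputs a set $P$. We use Success Condition 1 of Auer et al.

**Success Condition:** $P^*\subseteq P$, and $\Delta_j^*\le\epsilon_0$ for all $j\in P$.

We recall their gaps. Let $M(i,j)=\max\{0,\max_d(y_i^d-y_j^d)\}$. For $i\in P^*$ let
$$\Delta_i^+=\min_{j\in P^*\setminus\{i\}}\min\{M(i,j),M(j,i)\},\qquad \Delta_i^-=\min_{j\notin P^*}\big(M(j,i)+2\Delta_j^*\big).$$
With $Q=\{j:\Delta_j^*<\epsilon_0/2\}\supseteq P^*$, we add the gap
$$\Delta_i^\circ=\min\Big\{\Delta_i^+,\min_{j\in Q\setminus P^*}M(j,i)\Big\}.$$
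Write $[\Delta]=\min\{1,\max\{\Delta,\epsilon_0\}\}$, where the cap at 1 accounts for the first sample of each point. Set
$$H=\sum_{i\notin P^*}[\Delta_i^*]^{-2}+\sum_{i\in P^*}[\min\{\Delta_i^+,\Delta_i^-\}]^{-2}.$$
Define $\tilde H$ and $H^\circ$ by using $\Delta_i^+$ and $\Delta_i^\circ$, respectively, in the second sum. The coefficient of $\log(1/\delta)$ is of order $H$ in the upper bound of Auer et al., and of order $\tilde H$ in their lower bound. Note that $H^\circ=\tilde H$ if $Q=P^*$.

**Lemma 5.** $T\le576H^\circ\le2304H$.

*Proof.* The second inequality follows from $\min\{\Delta_i^+,\Delta_i^-\}\le\Delta_i^\circ+\epsilon_0$.

For the first, let $g_i$ be the capped gap of $i$ in $H^\circ$, and put
$$w_i=288\Big(g_i^{-2}+\sum_{k\notin P^*:\,k^*=i}g_k^{-2}\Big).$$
Then $|w|\le576H^\circ$. Since $h_i\le3/\sqrt m$, a claim that is violated by at least $g/4$ in one coordinate, where $g\le1$, has rate at least $g^2/288$.

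Let $j\notin Q$. Then $y_{j^*}\ge y_j+g_j/2$. For every $x$, either $x^d\ge y_j^d+g_j/4$ for some $d$, or $y_{j^*}\ge x+g_j/4$. Hence $G_j(w\rho)\ge1$.

Let $j\in Q$ and $i\ne j$, and put $\kappa=\epsilon_0+\max_d(y_j^d-y_i^d)$. From $y_{i^*}\ge y_i+\Delta_i^*$ we get
$$\kappa\ge\epsilon_0+\Delta_i^*-\Delta_j^*\ge\Delta_i^*+\epsilon_0/2,\qquad \kappa\ge M(j,i)\ge M(j,i^*).$$
These inequalities give $g_i\le2\kappa$. They also give $g_j\le2\kappa$ unless $j=i^*$, in which case $w_j\ge288/g_i^2$. So $w_i,w_j\ge288/g^2$ for $g=\min\{1,2\kappa\}$. For every $x$, one of the two claims in $G_{ji}$ is violated by at least $\kappa/2\ge g/4$ in some coordinate. Hence $G_{ji}(w\rho)\ge1$. □

The first example shows the effect of correlation.

**Example 1.** *In model (B) with $D=2$ and $\epsilon_0\le\frac18$, let each sample have the form $(\zeta,1-\zeta)$, where $\zeta$ is Bernoulli with mean in $[\frac12,\frac12+\epsilon_0]$. All variances are of constant order, and $H=\tilde H=K/\epsilon_0^2$. However, the directions $\pm(\frac12,\frac12)$ are free of noise. In these directions one of the two claims in $G_{ji}$ is violated by at least $\epsilon_0/2$, so it has rate at least $\epsilon_0/4$. Therefore $T\le T_1\le4K/\epsilon_0$.*

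The second example shows that neither gap parameter describes $T$, even for isotropic noise.

**Example 2.** *In model (G) let $D\ge3$ and $\epsilon_0\le K^{-3/2}/8$. Take Gaussian noise with covariance $I/16$ and*
$$y_i=\big(\tfrac12+\tfrac i{4K},\ \tfrac34-\tfrac i{4K},\ \tfrac12+\beta,\dots,\tfrac12+\beta\big)\quad(i<K),\qquad y_K=\big(\tfrac14,\tfrac14,\tfrac12,\dots,\tfrac12\big).$$
*For $\beta\in\{0,2\epsilon_0\}$ we have $\Delta_i^+\ge1/(4K)$ for $i<K$, and so $\tilde H=O(\epsilon_0^{-2})$.*

*If $\beta=2\epsilon_0$, then $T=O(\epsilon_0^{-2})$ by Lemma 5, whereas $H=\Theta(K\epsilon_0^{-2})$.*

*If $\beta=0$ and $D=3$, the choice $x=y_K$ gives $G_K(w\rho)=0$ and $G_{Ki}(w\rho)\le16\epsilon_0^2w_i$. Hence $T\ge(K-1)/(16\epsilon_0^2)=\Omega(K\tilde H)$.*

## 4 ALGORITHM

Algorithm 1 tests claims by counting block means in halfspaces, so it never estimates a covariance matrix. Besides $\delta\in(0,1)$, it takes a parameter $\eta\in(0,\frac14]$ that controls the probability of a long run. With an absolute constant $c_0$ fixed in Section 5, let
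$$\gamma=\tfrac1{70},\quad R=\lceil10\log_2K\rceil,\quad B_{\rm v}=c_0\Big(D+\log\frac{4K}\eta\Big),\quad B_{\rm s}=c_0\log\frac{8KD}\eta .$$

A *batch of size $a$* consists of $\lfloor a\rfloor$ fresh samples of one point. For each length $m\le a$, we cut it into $\lfloor a/m\rfloor$ disjoint blocks of $m$ samples and average each block. The length $m$ is *admissible* for vector claims if $a/m\ge B_{\rm v}$, and for scalar claims if $a/m\ge B_{\rm s}$.

The batch *refutes* a claim with threshold $x$ *at length $m$ and level $\alpha$* if $m$ is admissible and, for some direction $\theta$ of the claim, at most an $\alpha$-fraction of the block means lie in
$$A(\theta,x,m)=\{z:\langle\theta,z-x\rangle\ge-3b_m/m\}.$$
The *empirical rate at level $\alpha$* is $1/m$ for the smallest such $m$, and 0 if there is none.

---

**Algorithm 1** for identifying the Pareto front under unknown noise

**Input:** $\epsilon_0$, $\delta$, $\eta$, and the sequence $(b_m)$.

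**For** epochs $s=1,2,\dots$, set $n=2^s$, $\ell=\log(6s^2/\delta)$ and $t=n/\max\{4RB_{\rm v},10c_0\ell\}$, and do:

1. Draw a batch of size $n/K$ from each point.
2. Let $\omega^1$ be the uniform distribution on ordered pairs $(j,i)$ with $j\ne i$. For $r=1,\dots,R$:
   - (a) Let $\pi_k^r$ be the $\omega^r$-mass of the pairs that contain $k$. Draw a batch of size $n\pi_k^r/R$ from each point $k$.
   - (b) Let $\hat\rho^r$ be the empirical rates at level $2\gamma$, using the batches of Step 1 for scalar claims and those of (a) for vector claims.
   - (c) Choose $w^r\ge0$ with $|w^r|\le t$ to maximize $\sum_{j\ne i}\omega_{ji}^rf_{ji}^r$, where $f_{ji}^r=\min\{1,F_{ji}(w^r\hat\rho^r)\}$.
   - (d) Set $\omega_{ji}^{r+1}\propto\omega_{ji}^r(1-f_{ji}^r/2)$.
3. Draw from each point $k$ a batch of size $a_k=\frac nK+\frac nR\sum_r(\pi_k^r+w_k^r/t)$. Let $\tilde\rho$ be the empirical rates of these batches at level $4\gamma$.
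4. If $F_{ji}(a\tilde\rho)\ge2c_0\ell$ for all $j\ne i$, stop.

**Output:** $P=\{j:G_j(a\tilde\rho)<c_0\ell\}$.

---

Empirical rates take finitely many values, so the objective in Step 2(c) is continuous and its maximum is attained.

Steps 1 and 2 search for a good allocation, and Steps 3 and 4 use it at high confidence. The difficulty is that learning the rates of one point in all directions may take about $TD$ samples. Doing this for all points would cost $TKD$. Step 2 instead moves a total budget of order $TD\log K$ towards the pairs whose constraints are still violated.

Several ingredients are borrowed. The separation of search and verification follows Karnin (2016), and Tuynman and Degenne (2025) estimate allocations in doubling phases. Multiplicative reweighting of constraints goes back to Clarkson (1995), and Degenne et al. (2019) use no-regret learning to find allocations. Confidence regions built from block means appear in Kuchibhotla et al. (2021) and Lugosi and Mendelson (2020). Hayakawa (2026) uses a similar relaxed halfspace depth of block means for quadrature.

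The following theorem is our main result.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for every instance of model (G), (B) or (M). Algorithm 1 stops almost surely, and its output meets the Success Condition with probability at least $1-\delta$. For every $L\ge1$ we have $\mathbb E\tau\le N_L$ and $\mathbb P(\tau>N_L)\le\eta$, where*
$$N_L=C\,T_L\Big(\log\frac1\delta+\log\log(16T_L)+\Big(D+\log\frac K\eta\Big)\log K\Big)+C\,KL\log\frac{KD}\eta .$$
*In particular, in expectation and with probability at least $1-\eta$, the number of samples is*
$$O\Big(T\Big[\log\frac1\delta+K\log\frac{KD}\eta+D\log K+\log\log(16T)\Big]\Big).\tag{2}$$

Taking $\eta=\frac14$ replaces the coefficient $H$ of $\log(1/\delta)$ by $T$ in the expected sample complexity. Taking $\eta=\delta\le\frac14$ gives a guarantee with probability $1-\delta$, as in the earlier work. In Example 1, with $L=1$, this guarantee is
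$$O\Big(\frac K{\epsilon_0}\Big[\log K\log\frac K\delta+\log\log\frac1{\epsilon_0}\Big]\Big),$$
whereas the bounds of Auer et al. and Kone et al. (2023) are at least of order $K\epsilon_0^{-2}\log(K/\delta)$.

**Remark 7.** *If $T$ is comparable to $H$ and $\delta$ is moderate, the additive terms can exceed the earlier bounds. This loss is avoidable. Run Algorithm 1 and either earlier algorithm on alternate samples, each with confidence parameter $\delta/2$, and return the first output. The combination errs with probability at most $\delta$ and satisfies both sample bounds up to a constant factor.*

## 5 ANALYSIS OF ALGORITHM 1

We first control the accuracy of a batch. Given $N$ i.i.d. points in $\mathbb R^D$, call a closed halfspace *inaccurate* if its empirical frequency differs from its probability by more than $\gamma$.

For $N\ge D+1$, the Vapnik–Chervonenkis inequality bounds the probability that some halfspace is inaccurate by $8(eN/(D+1))^{D+1}e^{-N\gamma^2/32}$ (Devroye et al., 1996, Chapters 12 and 13). For halfspaces with normal $\pm e_d$, which we call *axis-parallel*, the Dvoretzky–Kiefer–Wolfowitz inequality gives the bound $2De^{-2N\gamma^2}$ (Massart, 1990). We choose the absolute constant $c_0$ so large that, for $N=\lfloor c_0z\rfloor$, the first bound is at most $e^{-2z}$ whenever $z\ge D$, and the second is at most $e^{-2z}$ whenever $z\ge\log(2D)$.

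A length $m$ is *bad* for a batch of size $a$ if one of the following holds for its block means:

- $m$ is admissible for vector claims, and some halfspace is inaccurate;
- $m$ is admissible for scalar claims, and some axis-parallel halfspace is inaccurate.

The *defect* $Y$ of the batch is the largest value of $a/(c_0m)$ over the bad lengths, and $Y=0$ if there are none.

**Lemma 8.** *Conditionally on the past, each batch satisfies $\mathbb P(Y>0)\le\eta/(16K^2)$ and $\mathbb Ee^Y\le1+1/K$.*

*Proof.* Let $\Lambda=\log(4K/\eta)>3$. For each of the two kinds of claims, the admissible values $z=a/(c_0m)$ are at least $\Lambda$ and form a doubling sequence. The corresponding bad event has probability at most $e^{-2z}$. Summing gives $\mathbb P(Y>0)\le4e^{-2\Lambda}$ and $\mathbb Ee^Y\le1+4e^{-\Lambda}$. Now use $\eta\le\frac14$. □

Next we need Theorem 1 of Feige (2006): if $U_1,\dots,U_m$ are independent and nonnegative with means at most 1, then $\mathbb P(\sum_lU_l<\sum_l\mathbb EU_l+1)\ge\frac1{13}$.

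**Lemma 9.** *If a claim with threshold $x$ is true and $\theta$ is one of its directions, then a block mean of length $m$ lies in $A(\theta,x,m)$ with probability at least $\frac1{13}$.*

*Proof.* Let $b=b_m$, $Z_l=\langle\theta,X_l-y_i\rangle$ and $U_l=(b-Z_l)_+/(2b)$. By Lemma 1,
$$\mathbb EU_l=\frac{b+\mathbb E(Z_l-b)_+}{2b}\le\frac{1+1/m}2\le1.$$
So with probability at least $\frac1{13}$ we have $\sum_l(b-Z_l)\le2b\sum_lU_l<(m+3)b$, that is, $\frac1m\sum_lZ_l>-3b/m$. Finally, $\langle\theta,y_i-x\rangle\ge0$ because the claim is true. □

**Lemma 10.** *Consider batches from point $i$ and a claim $c$.*

*(a) If $c$ is true, then its empirical rate at level $4\gamma$, in a batch of size $a$ and defect $Y$, is at most $c_0Y/a$.*

*(b) If $\rho_i(c)=1/m$, then a batch of defect 0 in which $128m$ is admissible refutes $c$ at length $128m$ and level $2\gamma$.*

*(c) If a batch of defect 0 refutes $c$ at length $m$ and level $2\gamma$, then every batch of defect 0 and at least the same size refutes $c$ at length $m$ and level $4\gamma$.*

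*Proof.* (a) Since $\frac1{13}>5\gamma$, Lemma 9 shows that every length at which $c$ is refuted is bad.

(b) Let $m'=128m$, and let $\theta$ satisfy (1). Then $\langle\theta,x-y_i\rangle>11h_i(\theta,m')$. Every $z\in A(\theta,x,m')$ therefore has $\langle\theta,z-y_i\rangle>11\sqrt{\theta^\top\Sigma_i\theta/m'}$. By Chebyshev's inequality this halfspace has probability less than $\gamma$, so its empirical frequency is at most $2\gamma$.

(c) The refuting halfspace has probability at most $3\gamma$, and $m$ remains admissible in the larger batch. □

Part (a) gives correctness, whatever allocation Step 2 produces.

**Lemma 11.** *The probability that Algorithm 1 outputs a set violating the Success Condition is at most $\delta$.*

*Proof.* Fix an epoch, and let $Y_k$ be the defects in Step 3. Given the past they are independent. By Lemma 8 and Markov's inequality, $\mathbb P(\sum_kY_k\ge\ell)\le e^{1-\ell}=e\delta/(6s^2)$. These probabilities sum to less than $\delta$, so we may assume $\sum_kY_k<\ell$.

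Let $j\in P^*$ and take $x=y_j$. The claim $[\ge x]$ about $j$ is true, and for each $k\ne j$ some claim $[\le_dx]$ about $k$ is true. Lemma 10(a) gives $G_j(a\tilde\rho)\le c_0\sum_kY_k<c_0\ell$. Thus $j$ belongs to any output of this epoch.

Let $\Delta_j^*>\epsilon_0$, and take $i=j^*$ and $x=y_j$. Both claims in $G_{ji}$ are true, so $G_{ji}(a\tilde\rho)<c_0\ell$. If the algorithm stops, then $G_j(a\tilde\rho)>c_0\ell$, and $j\notin P$. □

We turn to the number of samples. Fix $L$ with $T_L<\infty$, and call an epoch *large* if $t\ge256T_L$ and $n\ge128KLB_{\rm s}$. The next lemma shows that the rates not yet learned cost little on average over the pairs.

**Lemma 12.** *In a large epoch in which all defects are 0, every round $r$ satisfies $\sum_{j\ne i}\omega_{ji}^rf_{ji}^r\ge\frac12$.*

*Proof.* Let $w^*$ be feasible for $T_L$ with $|w^*|\le2T_L$. Then $w=128w^*$ is a candidate in Step 2(c).

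For scalar claims, all lengths up to $128L$ are admissible in Step 1. Lemma 10(b) therefore gives $w_k\hat\rho_k^r(c)\ge w_k^*\rho_k^L(c)$.

For vector claims we have
$$w_k\hat\rho_k^r(c)\ge w_k^*\rho_k(c)-\xi_k,\qquad\text{where }\xi_k=\frac{w_kRB_{\rm v}}{n\pi_k^r}.$$
Indeed, let $\rho_k(c)=1/m$. If $128m$ is admissible, Lemma 10(b) applies. Otherwise $w_k^*\rho_k(c)=w_k/(128m)<\xi_k$.

The function $F_{ji}$ involves only three vector claims, two about $j$ and one about $i$. Hence $\min\{1,F_{ji}(w\hat\rho^r)\}\ge1-2(\xi_j+\xi_i)$. The lemma follows from
$$\sum_{j\ne i}\omega_{ji}^r(\xi_j+\xi_i)=\sum_k\pi_k^r\xi_k=\frac{|w|RB_{\rm v}}n\le\frac14.\qquad□$$

**Lemma 13.** *In a large epoch in which all defects are 0, the algorithm stops.*

*Proof.* Start each pair with unnormalized weight 1. By Lemma 12, each round multiplies the total weight by at most $\frac34$. Since $1-f/2\ge2^{-f}$ on $[0,1]$, every pair satisfies $2^{-\sum_rf_{ji}^r}\le K^2(3/4)^R$. Thus
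$$\sum_rf_{ji}^r\ge R\log_2\tfrac43-2\log_2K\ge R/5.$$
The batch of each point in Step 3 is at least as large as each of its earlier batches in the epoch. By Lemma 10(c), $\tilde\rho\ge\hat\rho^r$ for all $r$, and so $a\tilde\rho\ge\frac n{tR}\sum_rw^r\hat\rho^r$. Monotonicity, homogeneity and superadditivity now give
$$F_{ji}(a\tilde\rho)\ge\frac n{tR}\sum_rf_{ji}^r\ge\frac n{5t}\ge2c_0\ell.\qquad□$$

*Proof of Theorem 6.* Since $\sum_k\pi_k^r=2$, epoch $s$ uses at most $7\cdot2^s$ samples. It draws $K(R+2)\le16K^2$ batches. By Lemmas 8 and 13, a large epoch stops with conditional probability at least $1-\eta$.

The value of $\ell$ at most doubles from one epoch to the next, so all epochs after the first large epoch $s_0$ are large. Therefore $\tau\le14\cdot2^{s_0}$ with probability at least $1-\eta$, and
$$\mathbb E\tau\le2^{s_0}\Big(14+7\sum_{k\ge1}(2\eta)^k\Big)\le21\cdot2^{s_0}.$$
Minimality of $s_0$ gives
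$$2^{s_0}=O\big(T_L(RB_{\rm v}+\log(1/\delta))+KLB_{\rm s}\big)+O(T_L\log s_0).$$
If the last term is the larger one, then $s_0=O(\log(16T_L))$, and that term is $O(T_L\log\log(16T_L))$. This proves the bounds by $N_L$.

By Lemma 5, $T$ is finite. Taking $L=2T$ and using Lemma 4 gives (2) and almost sure termination. Correctness is Lemma 11. □

## 6 LOWER BOUNDS

The lower bounds need room to perturb an instance within its model. Their proofs are in the appendix.

**Definition 14.** *A* learning algorithm *for a model is one that, on every instance of the model, stops and meets the Success Condition with probability at least $1-\delta$. An instance is* regular *if all means lie in $[\frac14,\frac34]^D$ and, in models (G) and (M), the noise still satisfies the condition of the model after multiplication by 4.*

In model (B), regularity is just the restriction on the means in Theorem 17 of Auer et al. Their theorem provides some hard distributions with given means. The next one applies to all distributions.

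**Theorem 15.** *Let $\epsilon_0\le\frac18$ and $\delta<\frac14$. In each of the three models, every learning algorithm satisfies, on every regular instance,*
$$\mathbb E\tau\ge\frac T{2200}\log\frac1{4\delta}.$$

Together with Theorem 6, this shows that the optimal expected sample complexity of a regular instance is $\Theta(T\log(1/\delta))$ as soon as
$$\log(1/\delta)\ge K\log(KD)+D\log K+\log\log(16T).$$
The polynomial dependence on $K$ and $D$ in (2) cannot be improved either.

**Theorem 16.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $D\ge4$ and $\delta\le\eta\le\frac1{16}$, and let $\epsilon_0$ be sufficiently small in terms of $K$ and $D$. For every learning algorithm for model (G),*

*(a) some regular instance has $\mathbb P\big(\tau>c\,TK\log(D/\eta)\big)>\eta$;*

*(b) some regular instance has $\mathbb E\tau\ge c\,TD/\log^4D$.*

**Remark 17.** *With $\eta=\frac1{16}$, part (a) gives $\mathbb E\tau=\Omega(TK\log D)$. With $\eta=\delta$, it shows that a sample bound holding with probability $1-\delta$ must pay $TK\log(1/\delta)$ in the worst case. This is why Theorem 6 separates $\eta$ from $\delta$. Unlike Theorem 15, these are worst-case statements. We do not determine the exact logarithmic factors in the additive terms.*

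## 7 A POLYNOMIAL TIME VARIANT

Replace $S$ by $\{e_1,\dots,e_D\}$ in Definition 2, and denote the resulting parameters by $T'$ and $T_L'$. They depend only on the means and the variances. Let Algorithm 1′ be Algorithm 1 with these directions and with $B_{\rm v}=B_{\rm s}$.

**Theorem 18.** *Algorithm 1′ satisfies Theorem 6 with $T',T_L'$ in place of $T,T_L$, and with $\log(2D)\log K$ in place of $D\log K$. An epoch takes time polynomial in $K$, $D$ and $n$. Moreover, $T'\le576H^\circ$. For any means in $[\frac14,\frac34]^D$ and any standard deviations at most $\frac14$, some regular instance with these parameters has $T=T'$.*

*Proof.* Only axis-parallel halfspaces occur now, so we define bad lengths using these alone. Lemma 4 and Section 5 then apply unchanged. The proof of Lemma 5 used only coordinate directions.

An empirical rate takes $O(\log n)$ values $v$. For each of them, the set $\{x:\hat\rho_j[\ge x]\le v\}$ is an orthant $\{x\le U_v\}$. The coordinates of $U_v$ are infinite or are shifted order statistics of block means. The other terms of $G_j$ are nonincreasing in $x$, so
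$$G_j(w\hat\rho)=\min_v\Big\{w_jv+\sum_{k\ne j}w_k\min_d\hat\rho_k[\le_dU_v]\Big\},$$
where an infinite threshold gives rate 0. The same argument applies to $G_{ji}$. Hence Step 2(c) is a linear program of polynomial size, and Step 4 can be evaluated directly.

Finally, let $\sigma_i$ be the vector of standard deviations, and let $X=y_i+\zeta\sigma_i$ with a uniform random sign $\zeta$. This instance is regular and has $\Sigma_i=\sigma_i\sigma_i^\top$. Both sides of (1) are then affine in $\theta$ on $S$ and on $-S$. If (1) holds for some direction, it holds at a vertex, so $T=T'$. □

By Theorem 15, the coefficient $T'$ is thus optimal in the worst case over distributions with such means and variances.

## A PROOF OF THEOREM 15

The main step shows that, at a cost in relative entropy proportional to the rate, one can either make a claim true or move the mean past all regular means.

**Lemma 19.** *Let $\mathcal D$ be a distribution of a regular instance, let $c$ be a claim about it with rate $\rho$, and let $\rho'>\rho$. The model contains a distribution $\mathcal D'$ with $\mathrm{KL}(\mathcal D,\mathcal D')\le1100\rho'$ whose mean $y'$ satisfies the following.*

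- *If $c=[\ge x]$, then $y'>\frac78$, or both $y'>x$ and $y'>\frac18$.*
- *If $c=[\le x]$, then $y'<\frac18$ or $y'<x$.*
- *If $c=[\le_dx]$, then $y'<\frac18$ or $y'^d<x^d$.*

*Proof.* The reflection $X\mapsto1-X$ preserves the models and regularity. We may therefore assume that the set $\Theta$ of directions is $S$ or $\{e_d\}$, and move the mean $y$ of $\mathcal D$ upwards. We write $\mathsf d_z$ for the point mass at $z$.

*Large rates.* If $\rho\ge2^{-9}$, take $\mathcal D'=\frac18\mathcal D+\frac78\mathsf d_{(1,\dots,1)}$. Then $y'>\frac78$, and the divergence is at most $\log8\le1100\rho$.

Membership in (B) is clear. A centered coordinate under $\mathcal D'$ has the form $\zeta Z+(\zeta-\frac18)(y^d-1)$, where $Z$ is the old noise and $\zeta$ is an independent Bernoulli variable with mean $\frac18$. In (M) its $L_p$-norm is at most $\frac14+\frac34$. In (G), conditioning on $\zeta$ and applying Hoeffding's lemma gives the variance proxy $\frac1{16}+\frac9{64}<1$.

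*Small rates.* Otherwise choose $m\ge2^9$ such that $1/m\le2\rho'$ and $\langle\theta,x-y\rangle\le h(\theta,m)$ for all $\theta\in\Theta$. We can take $m=1/(2\rho)$ if $\rho>0$, and any large $m$ if $\rho=0$. Put $b=b_m$ and $q=160/m<\frac12$. For a function $f$ with $\mathbb Ef=0$, $|f|\le\frac12$ and $\mathbb Ef^2\le4/m$ under $\mathcal D$, let
$$\mathcal D'=(1-q)(1+f)\mathcal D+q\,\mathsf d_{y+b/32}.$$
Its mean is
$$y'=y+(1-q)\,\mathbb E[f(X)(X-y)]+5b/m.$$
Since $-\log(1+f)\le-f+f^2$, the divergence is at most $2q+4/m\le648\rho'$. By the Cauchy–Schwarz inequality, $y'\ge\frac14-2/\sqrt m>\frac18$.

*Membership in the model.* This is again clear for (B). Let $W=X^d-y^d$ with $X\sim\mathcal D'$. In (M),
$$\mathbb E|W|^p\le\tfrac32\,4^{-p}+160\cdot32^{-p}\le2^{-p},$$
and centering at most doubles the norm.

In (G), the old noise is $\frac14$-subgaussian and so satisfies $\mathbb Ee^{4Z^2}\le\sqrt2$. Hence
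$$\mathbb Ee^{4W^2}\le1+\tfrac32(\sqrt2-1)+q(2m)^{1/128}\le2,$$
which gives $\mathbb EW^{2k}\le k!/4^k$. By symmetrization and convexity,
$$\mathbb Ee^{u(W-\mathbb EW)}\le\mathbb E\cosh(2uW)\le\sum_k\frac{k!\,u^{2k}}{(2k)!}\le e^{u^2/2}.$$

*Choice of $f$.* Fix $\theta\in\Theta$. Let $Z=\langle\theta,X-y\rangle$ with $X\sim\mathcal D$, and let $\tilde Z$ be $Z$ clipped to $[-b,b]$. Denote their standard deviations by $\sigma$ and $\tilde\sigma$. Lemma 1 gives $\tilde\sigma\ge\sigma-b/\sqrt m$. Clipping is monotone and 1-Lipschitz, so $\mathrm{Cov}(\tilde Z,Z)\ge\tilde\sigma^2$.

The function $f=\lambda(\tilde Z-\mathbb E\tilde Z)$ with $\lambda=\min\{1/(4b),\,2/(\tilde\sigma\sqrt m)\}$ is allowed. Using $\tilde\sigma^2/(4b)+4b/m\ge2\tilde\sigma/\sqrt m$, we obtain
$$\mathbb E[fZ]\ge\lambda\tilde\sigma^2\ge\max\Big\{0,\frac{2\sigma}{\sqrt m}-\frac{6b}m\Big\}.$$
For this $f$ we get $\langle\theta,y'-y\rangle\ge h(\theta,m)+b/m$, and therefore $\langle\theta,y'-x\rangle\ge b/m$.

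The attainable means $y'$ form a bounded convex set, and $\Theta$ is compact and convex. By the minimax theorem, a single $y'$ in the closure of that set has $\langle\theta,y'-x\rangle\ge b/m$ for all $\theta\in\Theta$. A nearby attainable $y'$ has $\langle\theta,y'-x\rangle>0$ for all $\theta\in\Theta$. □

*Proof of Theorem 15.* Assume $\mathbb E\tau<\infty$, and let $w_k$ be the expected number of samples of point $k$. We use the standard consequence of the chain rule and data processing (cf. Kaufmann et al., 2016, Lemma 1): $\sum_kw_k\mathrm{KL}(\mathcal D_k,\mathcal D_k')$ is at least the binary relative entropy between the two probabilities of any event determined at stopping. Thus, if a decision has probability at least $\frac12$ under the given instance and is wrong under $(\mathcal D_k')$, then
$$\sum_kw_k\,\mathrm{KL}(\mathcal D_k,\mathcal D_k')\ge\tfrac12\log\tfrac1{4\delta}=:\ell_0.\tag{3}$$

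Fix $j$, and suppose first that $\mathbb P(j\notin P)\ge\frac12$. Given $x$, apply Lemma 19 to the claim $[\ge x]$ about $j$. If $y_j'>\frac78$, leave the other points unchanged. Otherwise apply the lemma to each $k\ne j$, with the claim $[\le_dx]$ of smallest rate. In both cases $j$ exceeds every other point in some coordinate, so it is Pareto optimal in the new instance. Letting each $\rho'$ decrease to the corresponding rate in (3), and taking the infimum over $x$, gives $1100\,G_j(w\rho)\ge\ell_0$.

Suppose instead that $\mathbb P(j\in P)\ge\frac12$. Given $i\ne j$ and $x$, apply the lemma to $[\le x]$ about $j$ and to $[\ge x+\epsilon_0]$ about $i$. If $y_j'<\frac18$, change only $j$. Otherwise, if $y_i'>\frac78$, change only $i$. In the remaining case change both. In the new instance, $i$ exceeds $j$ by more than $\epsilon_0$ in every coordinate. As before, $1100\,G_{ji}(w\rho)\ge\ell_0$.

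Hence $1100w/\ell_0$ is feasible in Definition 3, and $\mathbb E\tau=|w|\ge T\ell_0/1100$. □

## B PROOF OF THEOREM 16

*Part (a).* Start from Example 2 with $\beta=2\epsilon_0$. To *spoil* a point $i<K$ means to lower one of its last $D-2$ coordinates, chosen uniformly and independently, by $4\epsilon_0$. Under $\mathbb P_0$ all points $i<K$ are spoiled, so point $K$ is Pareto optimal. Under $\mathbb P_i$ all of them except $i$ are spoiled, so point $K$ must be discarded. By Lemma 5, every instance occurring under $\mathbb P_i$ has $T=O(\epsilon_0^{-2})$. Set
$$n_0=\Big\lfloor\frac1{256\epsilon_0^2}\log\Big(1+\frac{D-2}{16\eta}\Big)\Big\rfloor,\qquad n=\frac{(K-1)(n_0+1)}4 .$$

At most $(K-1)/4$ points receive more than $n_0$ of the first $n$ samples. So for some $i<K$ this happens with $\mathbb P_0$-probability at most $\frac14$. Let $E$ be the event that $i$ receives at most $n_0$ of the first $n$ samples, and that the algorithm has not stopped with $K\notin P$ by time $n$. Then $\mathbb P_0(E)\ge\frac34-\delta>\frac12$.

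The event $E$ depends on point $i$ only through its first $n_0$ samples. For these samples, the likelihood ratio of $\mathbb P_0$ to $\mathbb P_i$ has second moment
$$1+\frac{e^{256n_0\epsilon_0^2}-1}{D-2}\le\frac1{8\eta}$$
under $\mathbb P_i$. By the Cauchy–Schwarz inequality, $\mathbb P_i(E)\ge8\eta\,\mathbb P_0(E)^2>2\eta$.

On $E$, either $\tau>n$ or the output is wrong under $\mathbb P_i$. Thus $\mathbb P_i(\tau>n)>\eta$, and the same holds for some fixed choice of the spoiled coordinates. Finally, $n=\Omega(K\epsilon_0^{-2}\log(D/\eta))$.

*Part (b).* We use moment matching, as Blanchard et al. (2018) do for testing whether a Gaussian mean lies in an orthant. Let $k=\lceil2\log_2D\rceil+7$ and $a=4\epsilon_0k^2$.

Let $C_k$ be the Chebyshev polynomial of degree $k$, and let $x_0>\dots>x_k$ be the points of $[-a,0]$ where $C_k(1+2x/a)=\pm1$. Lagrange interpolation gives coefficients $\lambda_l$ with $g(4\epsilon_0)=\sum_l\lambda_lg(x_l)$ for all polynomials $g$ of degree at most $k$. They sum to 1 and alternate in sign. Hence
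$$\sum_l|\lambda_l|=C_k(1+2/k^2)\le\cosh2<4.$$
The measures $\sum_l(\lambda_l)_+\mathsf d_{x_l}$ and $\mathsf d_{4\epsilon_0}+\sum_l(-\lambda_l)_+\mathsf d_{x_l}$ therefore have the same mass, at most $\frac52$. Their normalizations $\nu_0$ and $\nu_1$ have the same first $k$ moments. Moreover, $\nu_0$ is supported on $[-a,0]$, and $\nu_1(\{4\epsilon_0\})\ge\frac25$.

Let point 1 be deterministic with $y_1=\frac12$, and let points $3,\dots,K$ be deterministic with mean $\frac14$. Point 2 is Gaussian with covariance $I/16$ and
$$y_2^D=\tfrac14,\qquad y_2^d=\tfrac12-2\epsilon_0+\mu^d\quad(d<D).$$
The $\mu^d$ are drawn independently from $\nu_0$ under $\mathbb P_0$, and from $\nu_1$ under $\mathbb P_1$. For small $\epsilon_0$ these instances are regular. Under $\mathbb P_0$, point 2 must be discarded.

Let $n=\lfloor1/(16a^2)\rfloor$. For each $d<D$, the mean of $n$ samples is sufficient for $\mu^d$. After standardization it is a unit Gaussian with mean $4\sqrt n\,\mu^d\in[-1,1]$. Let $\varphi_0,\varphi_1$ be the two mixture densities and $\varphi$ the standard normal density. Expanding in Hermite polynomials and using the matching moments gives
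$$\int\frac{(\varphi_1-\varphi_0)^2}{\varphi}\le\sum_{l>k}\frac4{l!}.$$
The total variation distance per coordinate is thus at most $2^{(1-k)/2}\le1/(8D)$. Consequently $\mathbb P_1(\tau\le n,\ 2\in P)\le\delta+\frac18\le\frac3{16}$.

Let $J=\{d:\mu^d=4\epsilon_0\}$. Under $\mathbb P_1$, the binomial variable $|J|$ has a median of at least $\lfloor\frac25(D-1)\rfloor\ge D/5$. So some fixed instance with $|J|\ge D/5$ has $\mathbb P(\tau\le n,\ 2\in P)\le\frac38$. Point 2 is Pareto optimal in this instance, which gives $\mathbb P(\tau\le n)\le\frac38+\delta<\frac12$. Hence $\mathbb E\tau=\Omega(\epsilon_0^{-2}k^{-4})$.

It remains to bound $T$ for this instance. For $\theta$ uniform on $J$, the violations of the two claims in $G_{21}$, in the directions $-\theta$ and $\theta$, sum to $3\epsilon_0$. The variances in these directions are at most $5/(16D)$. Since $b_m/m=o(m^{-1/2})$, one of the two claims has rate $\Omega(D\epsilon_0^2)$ when $\epsilon_0$ is small.

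All other constraints are met with constant weights, by margins of at least $\frac14$. Indeed, point 1 dominates the points $j\ge3$, it exceeds every other point in coordinate $D$, and point 2 exceeds the points $j\ge3$ on $J$. Thus $T=O(1/(D\epsilon_0^2)+K)=O(1/(D\epsilon_0^2))$ for small $\epsilon_0$, and $\mathbb E\tau=\Omega(TD/\log^4D)$. □
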